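\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\td}{\mathbb{T}^{d}}
\newcommand{\zd}{\mathbb{Z}^{d}}

\title{A short proof of the error bounds for the Markov chain\\ approximation of stationary and weak KAM\\ Hamilton-Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averboukh approximated the stationary and weak KAM Hamilton-Jacobi equations on the flat torus by the Bellman equations of a Markov chain on a lattice with step $1/N$. He obtained an error of order $\lambda^{-3/2}N^{-1/2}$ for the solution with discount $\lambda>0$, and of order $N^{-1/2}$ for the effective Hamiltonian. We deduce both bounds from one inequality, whose proof takes about a page. The proof is a reduced form of the Crandall-Lions doubling of variables. It starts from the definitions and needs no stochastic processes, no Lipschitz estimates of solutions and no passage to a limit. We assume that the Lagrangian is continuous, superlinear in the velocity, and Lipschitz in the position uniformly over bounded velocities. Convexity is not required, and the first bound improves to $\lambda^{-1}(1+\lambda)^{-1/2}N^{-1/2}$.

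\medskip
\noindent\textbf{MSC Classification (2020):} 49L25, 35F21, 65N15, 37J51.
\end{abstract}

\section{Introduction}

\paragraph{Overview of the main results.}
Let $L$ be a Lagrangian on $\td\times\rd$ with Hamiltonian $H$. We study the stationary Hamilton-Jacobi equation with discount $\lambda>0$,
\begin{equation}\label{eq:stationary}
\lambda u_\lambda+H(x,-\nabla u_\lambda)=0,
\end{equation}
and the weak KAM equation
\begin{equation}\label{eq:KAM}
H(x,-\nabla u)=\bar H,
\end{equation}
which determines the effective Hamiltonian $\bar H$.

Averboukh~\cite{Averboukh} replaces motion with velocity $v$ by a continuous time Markov chain on the lattice $\Lambda_N\subset\td$ with step $1/N$. The chain moves one step along the $i$-th axis, in the direction of the sign of $v_i$, at the rate $N|v_i|$. The resulting Bellman equations, whose notation is recalled in Section~\ref{sect:lattice}, are
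\begin{align}
\lambda\varphi_{N,\lambda}(x)+\mathcal H_N(x,(-\Delta_N)\varphi_{N,\lambda}(x))&=0,\label{eq:stationary_N}\\
\mathcal H_N(x,(-\Delta_N)\varphi_N(x))&=\overline{\mathcal H}_N.\label{eq:KAM_N}
\end{align}
Suppose that $L$ and $L_x$ are continuous and that $L$ is convex and superlinear in $v$. The two main results of~\cite{Averboukh}, Theorems~5.1 and~7.1, state that
\begin{equation}\label{ineq:known}
\max_{\Lambda_N}|u_\lambda-\varphi_{N,\lambda}|\leq C\lambda^{-3/2}N^{-1/2},\qquad
|\bar H-\overline{\mathcal H}_N|\leq CN^{-1/2},
\end{equation}
where $C$ depends only on $L$ (which fixes the dimension $d$).

We give one short proof of both estimates, for all $\lambda>0$ and all $N\geq1$ (see Theorem~\ref{th:main} and Corollary~\ref{cor:rates}). It applies to every continuous superlinear $L$ that is Lipschitz in $x$ uniformly over bounded $v$. The constant is explicit, and the factor $\lambda^{-3/2}$ is replaced by the smaller factor $\lambda^{-1}(1+\lambda)^{-1/2}$. The existence results of~\cite{Averboukh}, and its results on subsequential limits of $\varphi_N$ and of Mather measures, are neither used nor reproved here.

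The idea is as follows. At a maximum point of the penalized difference of two solutions, one equation gives an inequality for \emph{every} velocity, and the other gives a reverse inequality for \emph{some} velocity $v$. A unit velocity in the first inequality bounds the slope of the penalty. The second inequality then bounds $v$. Finally, substituting $v$ into the first inequality bounds the error.

\paragraph{Literature overview.}
The proof of~\eqref{ineq:known} in~\cite{Averboukh} couples the Markov chain with a controlled curve. It requires optimal curves and strategies, a verification argument, a martingale estimate, and four lemmas of a priori bounds for each of the two theorems. Its weak KAM part draws on Soga's work on random walks~\cite{Soga}. For a different, Lax-Oleinik type, scheme with a Tonelli Lagrangian, Camilli and Mendico~\cite{CM} recently estimated the error in the effective Hamiltonian by a long time comparison.

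The work closest to ours is analytic. Doubling of variables with the rate $1/2$ for monotone schemes is due to Crandall and Lions~\cite{CL}; see also Souganidis~\cite{Souganidis} and, for discounted Bellman equations, Capuzzo Dolcetta and Ishii~\cite{CI}. Error estimates for numerical effective Hamiltonians appear in~\cite{ACC,CCG} and~\cite[Remark~3.5]{AP}. Another approach, due to Krylov and developed by Barles and Jakobsen~\cite{BJ}, mollifies solutions whose regularity has been established beforehand.

The devices that we use are thus classical. We take the doubling from~\cite{CL}. Replacing a lattice solution by a test function is the standard use of monotonicity~\cite{BS}. Bounding the slope of a test function by coercivity is the standard step behind the Lipschitz regularity of subsolutions~\cite[Chapter~II]{BC}. Identity~\eqref{eq:quadratic} below is the computation that also drives the coupling in~\cite[Lemma~3.4]{Averboukh}.

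Our contribution is to remove the steps that usually surround the doubling. In its customary form, applied to~\eqref{eq:stationary_N}, the method first establishes a uniform Lipschitz bound on solutions and the local Lipschitz continuity of the numerical Hamiltonian. It then treats the two signs of the error in turn, and reaches $\bar H$ by letting $\lambda\to0$. Its customary outcome, $C\lambda^{-1}N^{-1/2}$, must still be refined to give~\eqref{ineq:known} for large $\lambda$. Below, no regularity of either Hamiltonian is used, and only one slope and one velocity are estimated. The two solutions play symmetric roles, and one choice of the penalty serves all $\lambda\geq0$, including the weak KAM case $\lambda=0$. No result from the literature is invoked in the proofs.

\paragraph{Organization of the paper.}
Section~\ref{sect:prel} lists the assumptions and defines viscosity solutions. Section~\ref{sect:lattice} describes the lattice equations and records the one property that they share with the equations on the torus. The error bounds are proved in Section~\ref{sect:rate}.

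\section{Preliminaries}\label{sect:prel}

\subsection{General notation and assumptions}
Fix an integer $N\geq1$ and put $h\triangleq N^{-1}$, $\td\triangleq\rd/\zd$, $\Lambda_N\triangleq(h\zd)/\zd$. We identify functions on $\td$ and on $\Lambda_N$ with $\zd$-periodic functions on $\rd$ and on $h\zd$ respectively. Accordingly, $|\cdot|$ is always the Euclidean norm. Velocities are columns and gradients are rows.

Throughout, the Lagrangian $L:\td\times\rd\to\mathbb R$ satisfies two conditions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A:lip} $L$ is continuous, and for every $R\geq0$ there is $K(R)\geq0$ such that
\[|L(x,v)-L(y,v)|\leq K(R)|x-y|\quad\text{for all }x,y\in\rd,\ |v|\leq R.\]
\item\label{A:growth} For every $a\geq0$ there is $g(a)\in\mathbb R$ such that $L(x,v)\geq a|v|+g(a)$ for all $x,v$.
\end{enumerate}
Both hold under the hypotheses of~\cite{Averboukh}. Indeed, \ref{A:growth} is assumed there, and continuity of $L$ and $L_x$ gives~\ref{A:lip} with $K(R)=\max_{x,\,|v|\leq R}|L_x(x,v)|$.

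The Hamiltonian is $H(x,p)\triangleq\max_{v\in\rd}[pv-L(x,v)]$. Here and below, extrema over $v$ are attained because $L$ is continuous and superlinear.

\subsection{Equations on the torus}
Equations~\eqref{eq:stationary} and~\eqref{eq:KAM} are the cases $c=0$ and $\lambda=0$ of
\begin{equation}\label{eq:torus}
\lambda f+H(x,-\nabla f)=c,\qquad \lambda\geq0,\ c\in\mathbb R.
\end{equation}
Since $H(x,-p)=-\min_v[pv+L(x,v)]$, the usual definition reads as follows. A continuous periodic function $f$ is a viscosity solution of~\eqref{eq:torus} if, for every smooth $\psi$,
\begin{equation}\label{ineq:viscosity}
\lambda f(x)-c\leq\min_{v\in\rd}\big[\nabla\psi(x)v+L(x,v)\big]
\end{equation}
at each local maximum point $x$ of $f-\psi$, and the reverse inequality holds at each local minimum point.

\section{Equations on the lattice}\label{sect:lattice}

\subsection{Finite differences}
Let $e_1,\ldots,e_d$ be the standard basis of $\rd$. For $f:h\zd\to\mathbb R$ and $v\in\rd$, the generator of the chain is
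\begin{equation}\label{eq:generator}
\Delta_Nf(x)\cdot v\triangleq\sum_{i=1}^d|v_i|\,\frac{f(x+h\operatorname{sgn}(v_i)e_i)-f(x)}{h}.
\end{equation}
The lattice Hamiltonian of~\cite{Averboukh} is given by
\[\mathcal H_N(x,(-\Delta_N)f(x))\triangleq\max_{v\in\rd}\big[-\Delta_Nf(x)\cdot v-L(x,v)\big].\]
Hence~\eqref{eq:stationary_N} and~\eqref{eq:KAM_N} are the cases $c=0$ and $\lambda=0$ of
\begin{equation}\label{eq:lattice}
\lambda f(x)-c=\min_{v\in\rd}\big[\Delta_Nf(x)\cdot v+L(x,v)\big],\qquad x\in h\zd.
\end{equation}

\begin{definition}\label{def:solution}
Given $\lambda\geq0$ and $N$, a \emph{solution} is a pair $(f,c)$, consisting of a periodic function $f:D\to\mathbb R$ and a number $c$, such that either $D=\rd$ and~\eqref{eq:torus} holds in the viscosity sense, or $D=h\zd$ and~\eqref{eq:lattice} holds.
\end{definition}

\subsection{Quadratic test functions}
After the next lemma, we no longer need to distinguish the two kinds of solutions.

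\begin{lemma}\label{lm:test}
Let $(f,c)$ be a solution with domain $D$. For $\kappa\in\mathbb R$ and $z\in\rd$, put $\psi\triangleq\kappa|\cdot-z|^2$ and $\delta\triangleq\sqrt d\,|\kappa|h$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $x$ maximizes $f-\psi$ over $D$, then
\[\lambda f(x)-c\leq L(x,v)+\nabla\psi(x)v+\delta|v|\quad\text{for every }v\in\rd.\]
\item If $x$ minimizes $f-\psi$ over $D$, then
\[\lambda f(x)-c\geq L(x,v)+\nabla\psi(x)v-\delta|v|\quad\text{for some }v\in\rd.\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $D=\rd$ this follows from~\eqref{ineq:viscosity} and its reverse. Let $D=h\zd$. Expanding the square gives
\begin{equation}\label{eq:quadratic}
\Delta_N\psi(x)\cdot v=\nabla\psi(x)v+\kappa h\sum_{i=1}^d|v_i|,
\end{equation}
and the last term is at most $\delta|v|$ in absolute value. In case~(i), $f(x')-f(x)\leq\psi(x')-\psi(x)$ for all $x'\in D$, so $\Delta_Nf(x)\cdot v\leq\Delta_N\psi(x)\cdot v$ for all $v$ by~\eqref{eq:generator}. In case~(ii) this inequality is reversed. Now apply~\eqref{eq:lattice}, taking its minimizer as $v$ in case~(ii).
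\end{proof}

\section{Approximation of the stationary solution and of the effective Hamiltonian}\label{sect:rate}

The following constants depend only on $L$:
\begin{align*}
M&\triangleq\max_{x\in\td,\,|v|\leq1}L(x,v), & P&\triangleq M-g(0)+\sqrt d,\\
R&\triangleq M-g(P+\sqrt d+1), & C&\triangleq\tfrac14\big(K(R)+P/2\big)^2+2\sqrt d\,R.
\end{align*}
Note that $P,R\geq0$, since $g(a)\leq L(x,0)\leq M$ for all $a\geq0$.

\begin{theorem}\label{th:main}
Assume \ref{A:lip} and \ref{A:growth}. Let $\lambda\geq0$, $N\geq1$, and let $(f_1,c_1)$, $(f_2,c_2)$ be solutions in the sense of Definition~\ref{def:solution}. Then, for every $z\in\Lambda_N$,
\[\big|(\lambda f_1(z)-c_1)-(\lambda f_2(z)-c_2)\big|\leq\frac{C}{\sqrt{(1+\lambda)N}}.\]
\end{theorem}

Both estimates in~\eqref{ineq:known} are contained in this statement.

\begin{corollary}\label{cor:rates}
Assume \ref{A:lip} and \ref{A:growth}, and let $N\geq1$.
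\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\lambda>0$, $u_\lambda$ is a viscosity solution of~\eqref{eq:stationary} and $\varphi_{N,\lambda}$ solves~\eqref{eq:stationary_N}, then
\[\max_{\Lambda_N}|u_\lambda-\varphi_{N,\lambda}|\leq C\lambda^{-1}(1+\lambda)^{-1/2}N^{-1/2}\leq C\lambda^{-3/2}N^{-1/2}.\]
\item If $(u,\bar H)$ is a viscosity solution of~\eqref{eq:KAM} and $(\varphi_N,\overline{\mathcal H}_N)$ solves~\eqref{eq:KAM_N}, then
\[|\bar H-\overline{\mathcal H}_N|\leq CN^{-1/2}.\]
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $D_j$ be the domain of $f_j$ and put $F_j\triangleq\lambda f_j-c_j$. Apply Lemma~\ref{lm:test} with $\kappa=0$ at a maximum point of $f_j$ (taking $v=0$) and at a minimum point. Since $\lambda\geq0$, this gives $g(0)\leq F_j\leq M$ on $D_j$.

Put
\[\varepsilon\triangleq\big((1+\lambda)N\big)^{-1/2},\qquad k\triangleq N\varepsilon,\]
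so that $kh=\varepsilon\leq1$ and $(1+\lambda)k=1/\varepsilon$. Let $(x,y)\in D_1\times D_2$ maximize
\[\Phi(x,y)\triangleq f_1(x)-f_2(y)-k|x-y|^2.\]
The maximum exists because $\Phi$ is continuous, is invariant under simultaneous integer shifts of $x$ and $y$, and tends to $-\infty$ as $|x-y|\to\infty$. Write $r\triangleq|x-y|$ and $p\triangleq2k(x-y)^T$. Apply Lemma~\ref{lm:test}(i) to $f_1$ at $x$ with $\psi=k|\cdot-y|^2$, and Lemma~\ref{lm:test}(ii) to $f_2$ at $y$ with $\psi=-k|\cdot-x|^2$. Both test functions have gradient $p$ at these points, so
\begin{align}
F_1(x)&\leq L(x,w)+pw+\sqrt d\,\varepsilon|w|&&\text{for every }w\in\rd,\label{ineq:every}\\
F_2(y)&\geq L(y,v)+pv-\sqrt d\,\varepsilon|v|&&\text{for some }v\in\rd.\label{ineq:some}
\end{align}

In~\eqref{ineq:every}, take a unit vector $w$ with $pw=-|p|$. Then $g(0)\leq M-|p|+\sqrt d$, that is,
\[2kr=|p|\leq P.\]
Now~\eqref{ineq:some} gives $L(y,v)\leq M+(P+\sqrt d)|v|$, so $|v|\leq R$ by~\ref{A:growth} with $a=P+\sqrt d+1$. Next, take $w=v$ in~\eqref{ineq:every}, subtract~\eqref{ineq:some} and use~\ref{A:lip}:
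\[F_1(x)-F_2(y)\leq K(R)r+2\sqrt d\,R\varepsilon.\]

For $z\in h\zd$, we have $\lambda\Phi(z,z)\leq\lambda\Phi(x,y)$. Together with $\lambda k=1/\varepsilon-k$ and $kr\leq P/2$, this yields
\begin{align*}
F_1(z)-F_2(z)&\leq F_1(x)-F_2(y)-\lambda kr^2\\
&\leq\big(K(R)+P/2\big)r-r^2/\varepsilon+2\sqrt d\,R\varepsilon\leq C\varepsilon.
\end{align*}
The last step is the inequality $br-r^2/\varepsilon\leq b^2\varepsilon/4$. The hypotheses are symmetric in the two solutions, so $F_2(z)-F_1(z)\leq C\varepsilon$ as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For~(a), apply the theorem to $(u_\lambda,0)$ and $(\varphi_{N,\lambda},0)$ and divide by $\lambda$. For~(b), apply it with $\lambda=0$ to $(u,\bar H)$ and $(\varphi_N,\overline{\mathcal H}_N)$.
\end{proof}

\end{document}
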